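\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\declaretheorem[name=Proposition,sibling=thm]{prop}
\declaretheorem[name=Lemma,sibling=thm]{lem}
\declaretheorem[name=Corollary,sibling=thm]{cor}
\declaretheorem[name=Definition,sibling=thm,style=definition]{definition}
\declaretheorem[name=Example,sibling=thm,style=definition]{example}

\def\dep{\mathord{=}}
\DeclareMathOperator{\err}{err}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RL}{\mathbf{R}(\LL)}
\newcommand{\coNP}{\mathrm{coNP}}

\title{Approximate Functional Dependencies Beyond the Unary Case:\\ Completeness and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

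\begin{document}
\maketitle

\begin{abstract}
An approximate functional dependency holds in a table if it becomes true after a given fraction of the rows is deleted. Fröhlich, Häggblom, Hirvonen and Hirvonen (2026) proved that Väänänen's rules for these dependencies are incomplete in general, but complete for unary atoms with rational approximations. We give a sound and complete system for finite sets of premises with at most one determining variable, any number of dependent variables and real approximations. It rests on one new rule schema. For rational approximations, the implication problem is in polynomial time. Both results extend to longer left-hand sides, provided that these, together with the right-hand side of the conclusion, form what we call a prefix family. This condition is exact: when unary and constancy atoms are available, every other finite family makes the schema unsound and implication coNP-hard. In particular, two exact dependencies with binary left-hand sides suffice to make the unary problem coNP-hard.
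\end{abstract}

\section{Introduction}

The implication problem for functional dependencies has been well understood since Armstrong's axiomatisation \cite{Armstrong}. The same rules govern the dependence atoms of team semantics \cite{VaananenBook}. Stored data, however, often satisfy a dependency only up to a few exceptions. Kivinen and Mannila \cite{KM} proposed several ways to quantify this, among them the least fraction of rows whose deletion makes the dependency true. Väänänen \cite{Vaananen} studied the corresponding atoms $\dep_p(x,y)$, which bound this fraction by $p$, and gave inference rules for them. Approximate exclusion and inclusion atoms have been studied by Häggblom \cite{HaggblomExc,HaggblomInc}.

Fröhlich, Häggblom, Hirvonen and Hirvonen \cite{FHHH} recently found an entailment that Väänänen's rules miss. They proved that the rules are complete for finite sets of atoms $\dep_p(x,y)$ with $|x|\le 1$, $|y|=1$ and rational $p$, and asked whether the missing rules can be collected in a schema.

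We extend their completeness theorem by means of a schema that exploits redundancy. If a dependency still follows from a list of premises whenever fewer than $k$ of them are dropped, then the sum of the errors may be divided by $k$. We show that this gives a sound and complete system for finite sets of \emph{left-unary} premises, that is, premises with $|x|\le1$ and arbitrary $y$. The conclusion is unrestricted and the approximations may be real. For rational approximations, implication is decidable in polynomial time.

We then determine exactly how far these results extend. Fix a finite family $\LL$ of sets of variables that may occur, in addition to sets of size at most one, as left-hand sides of premises and as the right-hand side of the conclusion. There are two cases.
\begin{itemize}
\item The variables can be ordered so that each member of $\LL$ is an initial segment together with at most one further variable. Then the system is sound and complete, and implication with rational approximations is in polynomial time (Theorems~\ref{thm:complete} and~\ref{thm:ptime}).
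\item There is no such order. Then the system is unsound and implication is $\coNP$-hard (Theorem~\ref{thm:hard}).
\end{itemize}

The closest results that we know of concern entropy, which gives another measure of approximate dependence \cite{KS}. For constraints with at most one conditioning variable, Abo Khamis, Kolaitis, Ngo and Suciu \cite{AKNS} showed that optimal entropy bounds are attained by combinations of step functions. Im, Moseley, Ngo and Pruhs \cite{IMNP} expressed these bounds by a linear program over cuts and solved it by network flows. Hannula \cite{Hannula} gave another proof of tractability, and proved $\coNP$-hardness over step functions when pairs of conditioning variables are allowed. Our linear program is essentially the one in \cite{IMNP}, and our algorithm adapts their flow formulation. The entropy arguments do not apply to the deletion error, which is not submodular and has no chain rule. Our main tasks are to prove that the program nevertheless gives a valid bound, and to find out precisely when it ceases to do so.

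All proofs are given in Appendix~\ref{app}.

\section{Definitions}

We use the notation of \cite{Vaananen,FHHH}. Fix infinite sets $D$ of variables and $M$ of values.\footnote{Thus a dummy variable that occurs in no atom under consideration is always available. Some such convention is needed in the presence of constancy atoms: over $D=\{y\}$, the atom $\dep_{1/3}(y)$ would entail $\dep_0(y)$.} A \emph{team} is a finite set $X$ of assignments $s\colon D\to M$. For a tuple $x$ of variables, let $X[x]=\{s(x)\mid s\in X\}$. If $x$ is empty and $X$ is not, then $X[x]$ consists of the empty tuple. In set-theoretic expressions, a tuple stands for the set of its variables.

Let $y$ be nonempty. We write $X\models\dep(x,y)$ if any two assignments of $X$ that agree on $x$ agree on $y$. Let $\err_X(x,y)$ be the least number of assignments whose removal from $X$ leaves a team satisfying $\dep(x,y)$. If $n_X(\alpha,\beta)$ is the number of $s\in X$ with $s(x)=\alpha$ and $s(y)=\beta$, then
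\begin{equation}\label{eq:err}
\err_X(x,y)=|X|-\sum_{\alpha}\max_{\beta} n_X(\alpha,\beta).
\end{equation}

\begin{definition}[\cite{Vaananen}]
For a real number $p\in[0,1]$, we put $X\models\dep_p(x,y)$ if $\err_X(x,y)\le p|X|$.
\end{definition}

If $x$ is empty, we write $\err_X(y)$ and $\dep_p(y)$, and speak of a \emph{constancy atom}. An atom is \emph{left-unary} if $|x|\le1$, \emph{unary} if $|x|=|y|=1$, and a \emph{1-constancy atom} if $|x|=0$ and $|y|=1$. We write $\Sigma\models\tau$ if every team that satisfies all atoms of $\Sigma$ satisfies $\tau$. A team that satisfies $\Sigma$ but not $\tau$ is a \emph{counterexample}.

The system $\mathbf{A}^1$ of \cite{FHHH} consists of the following forms of Väänänen's rules, for unary and 1-constancy atoms.
\begin{itemize}
\item[(A1)] $\dep_0(x,x)$.
\item[(A2)] $\dep_1(x,y)$.
\item[(A3)] From $\dep_p(y)$ infer $\dep_p(x,y)$.
\item[(A6)] From $\dep_p(x,y)$ and $\dep_q(y,v)$ infer $\dep_{\min\{1,p+q\}}(x,v)$.
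\item[(A7)] From $\dep_p(x,y)$ infer $\dep_q(x,y)$, where $p\le q\le 1$.
\end{itemize}
Rules A2 and A7 are sound for tuples of any length, and we also use them in that form.

\begin{definition}
An \emph{instance} consists of a finite set of premises $\Sigma=\{\dep_{p_i}(u_i,v_i)\mid 1\le i\le m\}$ and a conclusion $\dep_p(x,y)$. Let $\LL$ be a finite family of finite sets of variables. The instance is an \emph{$\LL$-instance} if each of $u_1,\dots,u_m,y$ belongs to $\LL$ or has at most one variable.
\end{definition}

The tuples $v_1,\dots,v_m$ and $x$ are unrestricted, and an $\LL$-instance may use any number of variables outside $\bigcup\LL$.

\begin{definition}
The family $\LL$ is a \emph{prefix family} if its variables can be listed without repetition as $t_1,t_2,\dots$ so that every $L\in\LL$ has the form $\{t_1,\dots,t_j\}\cup W$ with $j\ge0$ and $|W|\le1$.
\end{definition}

Every family with one member is a prefix family. This already covers two natural cases. If all premises are left-unary, we can take $\LL=\{y\}$, whatever the conclusion is. If $|y|=1$ and the premises that are not left-unary share a left-hand side $u$, we can take $\LL=\{u\}$. Chains under inclusion are also prefix families, and so is $\{ab,ac,abd,abe\}$.

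We say that $\LL$ \emph{contains a triangle} if, for some set $Q=\{a,b,c\}$ of three variables, the sets $L\cap Q$ with $L\in\LL$ include $ab$, $ac$ and $bc$. It \emph{contains two disjoint pairs} if, for some set $Q=\{a,b,c,d\}$ of four variables, they include $ab$ and $cd$.

\begin{restatable}{prop}{propPatterns}\label{prop:patterns}
A finite family $\LL$ is a prefix family if and only if it contains neither a triangle nor two disjoint pairs. In polynomial time one can decide whether this is so and, if it is, find a suitable listing.
\end{restatable}

\section{Redundancy Rule}

We begin with another look at the entailment that shows Väänänen's rules to be incomplete.

\begin{example}\label{ex:missing}
By \cite[Proposition~3.2]{FHHH}, the atoms
\[
\dep_{1/8}(x,v_1v_2),\qquad \dep_{2/8}(x,v_1v_3),\qquad \dep_{2/8}(v_1,y),\qquad \dep_0(v_2v_3,y),
\]
together with $\dep_0(x)$, entail $\dep_{5/16}(x,y)$. If we ignore the approximations, any three of the four displayed atoms entail $\dep(x,y)$. The four approximations add up to $5/8$, and $5/16$ is half of this sum.
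\end{example}

\begin{definition}
Let $k\ge1$. A list $\dep_{p_1}(u_1,v_1),\dots,\dep_{p_m}(u_m,v_m)$, which may be empty or have repetitions, is \emph{$k$-redundant for $(x,y)$} if, whenever fewer than $k$ entries are deleted, the exact atoms $\dep(u_i,v_i)$ of the remaining entries entail $\dep(x,y)$. The \emph{redundancy rule} is the following schema.
\begin{itemize}
\item[(R)] From a $k$-redundant list for $(x,y)$ infer $\dep_q(x,y)$, where $q=\min\{1,(p_1+\dots+p_m)/k\}$.
\end{itemize}
The system $\RL$ consists of A2, A7 and those applications of R that are $\LL$-instances.
\end{definition}

For $k=1$ the rule is the union bound, and A1, A3 and A6 are special cases. To treat larger $k$, we express redundancy by linear inequalities.

\begin{definition}
Consider an instance, and let $V$ be its set of variables. A \emph{cut} is a set $S\subseteq V$ with $x\subseteq S$ and $y\not\subseteq S$. For $S\subseteq V$, put
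\[
\delta(S)=\{i\mid u_i\subseteq S\text{ and }v_i\not\subseteq S\}.
\]
A \emph{cover} is a vector $c\in\mathbb{R}_{\ge0}^m$ with $\sum_{i\in\delta(S)}c_i\ge1$ for every cut $S$. The \emph{value} $\lambda$ of the instance is the minimum of $\sum_i c_ip_i$ over all covers, or $\infty$ if there is no cover.
\end{definition}

\begin{restatable}{lem}{lemCover}\label{lem:cover}
The list that contains $n_i$ copies of the $i$th premise is $k$-redundant for $(x,y)$ if and only if $(n_1/k,\dots,n_m/k)$ is a cover. For any family $\LL$ and any $\LL$-instance with $p\ge\min\{1,\lambda\}$, we have $\Sigma\vdash_{\RL}\dep_p(x,y)$.
\end{restatable}

The next theorem is the main step towards our positive results.

\begin{restatable}{thm}{thmSound}\label{thm:sound}
Let $\LL$ be a prefix family and let $c$ be a cover of an $\LL$-instance. Then every team $X$ satisfies
\[
\err_X(x,y)\le\sum_{i=1}^m c_i\err_X(u_i,v_i).
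\]
Consequently, the system $\RL$ is sound.
\end{restatable}

For the proof, we divide $X$ into layers on which $x$ is constant and $y$ is injective. A layer with $n$ assignments is broken into single assignments by $n-1$ splits. The prefix condition lets us choose the splits so that each contributes at least $1$ to the right-hand side. This induction resembles the classical one that bounds the number of edges in a graph without highly edge-connected subgraphs.

With $\LL=\{v_2v_3\}$ and $k=2$, we recover Example~\ref{ex:missing} and see that its premise $\dep_0(x)$ is not needed. With $\LL=\{y\}$, we obtain an analogue of Shearer's entropy inequality \cite{CGFS}: if each variable of $y$ occurs in at least $k$ of the tuples $v_1,\dots,v_m$, then
\[
k\cdot\err_X(y)\le\err_X(v_1)+\dots+\err_X(v_m).
\]
This holds even though $\err_X$ is not submodular. Indeed, let $X$ have four assignments, on which $uvw$ takes the values $000$, $001$, $100$ and $110$. Then $\err_X(uv)+\err_X(uw)=4$, while $\err_X(u)+\err_X(uvw)=5$.

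\section{Completeness Theorem}

For prefix families, no rule is missing from $\RL$, and the best entailed approximation is given by the value of the instance.

\begin{restatable}{thm}{thmComplete}\label{thm:complete}
Let $\LL$ be a prefix family. For every $\LL$-instance with real approximations,
\[
\Sigma\models\dep_p(x,y)\quad\Longleftrightarrow\quad p\ge\min\{1,\lambda\}\quad\Longleftrightarrow\quad\Sigma\vdash_{\RL}\dep_p(x,y).
\]
In particular, this holds with $\LL=\{y\}$ for every finite set $\Sigma$ of left-unary atoms and every conclusion $\dep_p(x,y)$.
\end{restatable}

The counterexample in \cite{FHHH} is built from a single number for each variable. We use instead a weighted family of cuts, supplied by linear programming duality. The cuts play the role of the step functions in \cite{AKNS,IMNP}. Irrational approximations cause no difficulty, because the weights can be rounded down.

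\begin{restatable}{lem}{lemCounter}\label{lem:counter}
Every instance with $p<\min\{1,\lambda\}$ has a counterexample $X$. Moreover, $|X[y]|$ can be made arbitrarily large.
\end{restatable}

In the unary case, the value is bounded below by the length of a shortest path. This gives \cite[Theorem~4.1]{FHHH} without the assumption of rationality.

\begin{restatable}{cor}{corUnary}\label{cor:unary}
Let $\Sigma\cup\{\dep_p(x,y)\}$ be a finite set of unary and 1-constancy atoms with real approximations. If $\Sigma\models\dep_p(x,y)$, then $\Sigma\vdash_{\mathbf{A}^1}\dep_p(x,y)$.
\end{restatable}

Once right-hand sides of arbitrary length are allowed, a schema with unboundedly many premises cannot be avoided. Here a rule is called sound if each of its applications is a semantic entailment.

\begin{restatable}{prop}{propUnbounded}\label{prop:unbounded}
No system of sound rules with a bounded number of premises derives all entailments from finite sets of left-unary atoms to left-unary atoms.
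\end{restatable}

\section{Complexity Dichotomy}

We now ask how hard it is to decide whether the premises of an instance entail its conclusion. In this section the approximations are rational numbers written in binary. There can be exponentially many cuts, but for prefix families they can be handled by polynomially many flow problems.

\begin{restatable}{thm}{thmPtime}\label{thm:ptime}
The implication problem for $\LL$-instances is decidable in polynomial time when $\LL$ is a prefix family, even if $\LL$ is part of the input.
\end{restatable}

Soundness fails for every other family, and so does tractability unless $\mathrm{P}=\mathrm{NP}$.

\begin{restatable}{thm}{thmHard}\label{thm:hard}
Let $\LL$ be a fixed finite family that is not a prefix family. Then $\RL$ is unsound, and the implication problem for $\LL$-instances is $\coNP$-hard under polynomial-time many-one reductions.
\end{restatable}

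Since $\LL$ is fixed, the long left-hand sides cannot be used to encode the clauses of a formula. We use them only to force the shape of a counterexample. A triangle forces $y$ to have three equally frequent values, and two disjoint pairs force four. The intended counterexamples are shown in Table~\ref{tab:frames}. Once the shape is forced, left-unary atoms can encode satisfiability. This gives a sharp threshold immediately above the fragment of \cite{FHHH}.

\begin{table}[t]
\centering
\caption{The team $X_0$ for the triangle on $b_0,b_1,b_2$ (left) and for the disjoint pairs $h_1h_2$ and $rd$ (right).}
\label{tab:frames}
\[
\begin{array}[t]{cccccc}
\toprule
 & y & r & b_0 & b_1 & b_2\\
\midrule
s_0 & 0&0&1&0&0\\
s_1 & 1&0&0&0&1\\
s_2 & 2&0&0&1&0\\
\bottomrule
\end{array}
\qquad\qquad
\begin{array}[t]{cccccccccccc}
\toprule
 & y & r & d & b_1 & b_1' & h_1 & e_1 & b_2 & b_2' & h_2 & e_2\\
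\midrule
s_0 & 0&0&0&0&1&0&0&0&1&0&0\\
s_1 & 1&0&1&0&2&0&1&1&0&1&0\\
s_2 & 2&0&2&1&0&1&0&0&2&0&1\\
s_3 & 3&1&0&2&0&1&0&2&0&1&0\\
\bottomrule
\end{array}
\]
\end{table}

\begin{restatable}{cor}{corThreshold}\label{cor:threshold}
Consider instances that consist of unary and 1-constancy atoms, except for some additional premises. With one additional premise of any arity, implication is decidable in polynomial time. With two additional premises of the form $\dep_0(ab,c)$, where $a,b,c$ are variables, it is $\coNP$-hard, even if all approximations belong to $\{0,\frac14,\frac12,\frac57\}$.
\end{restatable}

\section{Conclusion and Future Work}

The missing rule of \cite{FHHH} is a case of the redundancy rule. Together with A2 and A7, this rule accounts for all entailments from finitely many left-unary premises, and more generally for all instances over a prefix family. Prefix families are exactly the finite families on which the rule is sound. Unless $\mathrm{P}=\mathrm{NP}$, they are also exactly those with a polynomial-time implication problem.

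For the remaining families we have proved a lower bound, but no axiomatisation or matching upper bound. It would be interesting to know whether the problem is in $\coNP$ for every fixed $\LL$. Our hard instances use constancy atoms, so one may also ask whether the boundary of tractability moves when these are forbidden. Finally, the layers in the proof of Theorem~\ref{thm:sound} depend on all assignments having the same weight. For the monoid-weighted teams proposed in \cite{FHHH}, it remains to be seen which monoids admit a similar decomposition.

\begin{thebibliography}{99}

\bibitem{Armstrong} W.~W. Armstrong, Dependency structures of data base relationships, in: IFIP Congress, 1974, pp.~580--583.

\bibitem{VaananenBook} J.~Väänänen, Dependence Logic: A New Approach to Independence Friendly Logic, Cambridge University Press, 2007.

\bibitem{KM} J.~Kivinen, H.~Mannila, Approximate inference of functional dependencies from relations, Theoretical Computer Science 149 (1995) 129--149.

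\bibitem{Vaananen} J.~Väänänen, The logic of approximate dependence, in: Rohit Parikh on Logic, Language and Society, Springer, 2017, pp.~227--234.

\bibitem{HaggblomExc} M.~Häggblom, Axiomatization of approximate exclusion, in: Proceedings of KR 2024. arXiv:2405.04998.

\bibitem{HaggblomInc} M.~Häggblom, Axiomatizing approximate inclusion, 2025. arXiv:2505.19834.

\bibitem{FHHH} N.~Fröhlich, M.~Häggblom, \AA.~Hirvonen, M.~Hirvonen, Approximate functional dependencies---implication problem revisited, 2026. arXiv:2608.16570.

\bibitem{KS} B.~Kenig, D.~Suciu, Integrity constraints revisited: From exact to approximate implication, Logical Methods in Computer Science 18(1) (2022).

\bibitem{AKNS} M.~Abo Khamis, P.~G. Kolaitis, H.~Q. Ngo, D.~Suciu, Bag query containment and information theory, ACM Transactions on Database Systems 46(3) (2021).

\bibitem{IMNP} S.~Im, B.~Moseley, H.~Q. Ngo, K.~Pruhs, Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints, 2025. arXiv:2504.02770. See also the same authors with A.~Samadian, Optimizing polymatroid functions, 2022. arXiv:2211.08381.

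\bibitem{Hannula} M.~Hannula, Information inequality problem over set functions, 2023. arXiv:2309.11818.

\bibitem{CGFS} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, J.~B. Shearer, Some intersection theorems for ordered sets and graphs, Journal of Combinatorial Theory, Series A 43 (1986) 23--37.

\bibitem{Schrijver} A.~Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

\bibitem{CFP} M.~A. Casanova, R.~Fagin, C.~H. Papadimitriou, Inclusion dependencies and their interaction with functional dependencies, Journal of Computer and System Sciences 28 (1984) 29--59.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We prove the results in the order in which they were stated. We use linear programming duality, the polynomial-time solvability of rational linear programs and the max-flow min-cut theorem; see \cite{Schrijver}.

\propPatterns*
\begin{proof}
Suppose that a listing exists. Let $Q\subseteq\bigcup\LL$ be nonempty, and let $t$ be its first variable. If $|L\cap Q|\ge2$, then the initial segment of $L$ contains a variable of $Q$, and hence contains $t$. So all sets $L\cap Q$ of size at least two contain $t$. This excludes a triangle and two disjoint pairs.

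Conversely, we build a listing greedily. Let $U\ne\emptyset$ be the set of variables not yet listed, and let $\mathcal F$ consist of those sets $L\cap U$, $L\in\LL$, that have at least two elements. If some variable of $U$ lies in all members of $\mathcal F$, list it next.

Suppose that all variables get listed. For $L\in\LL$, let $j$ be least with $|L\setminus\{t_1,\dots,t_j\}|\le1$. When any of $t_1,\dots,t_j$ was chosen, $L$ still had at least two unlisted variables. Thus $t_1,\dots,t_j\in L$, as required.

Otherwise, at some stage $\mathcal F$ has a minimal subfamily $F_1,\dots,F_k$ with empty intersection, and $k\ge2$. If $k=2$, two variables from $F_1$ and two from $F_2$ give two disjoint pairs. If $k\ge3$, minimality gives, for $i=1,2,3$, a variable $q_i$ that lies in every $F_l$ except $F_i$. Then $F_1,F_2,F_3$ give a triangle on $\{q_1,q_2,q_3\}$. The procedure takes polynomial time.
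\end{proof}

\lemCover*
\begin{proof}
We first check that the atoms $\dep(u_i,v_i)$, $i\in I$, entail $\dep(x,y)$ if and only if $I$ meets $\delta(S)$ for every cut $S$. If $I\cap\delta(S)=\emptyset$ for a cut $S$, then two assignments that agree exactly on $S$ refute the entailment. Conversely, take a team that refutes it and two of its assignments that violate $\dep(x,y)$. The variables of $V$ on which they agree form a cut $S$ with $I\cap\delta(S)=\emptyset$.

The list is therefore $k$-redundant if and only if $\sum_{i\in\delta(S)}n_i\ge k$ for every cut $S$. This is the first claim.

Now let $p\ge\min\{1,\lambda\}$. If $p=1$, use A2. Otherwise $\lambda\le p<1$. The covers form a rational polyhedron in the nonnegative orthant, and the objective is nonnegative on it. So the minimum is attained at a vertex, which is rational even if the $p_i$ are not. Write this vertex as $(n_1/k,\dots,n_m/k)$. Rule R gives $\dep_\lambda(x,y)$, and A7 gives $\dep_p(x,y)$.
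\end{proof}

\thmSound*
\begin{proof}
Take a listing for $\LL$, delete the variables outside $V$, and append the remaining variables of $V$. In the resulting listing $t_1,t_2,\dots$ of $V$, each of $u_1,\dots,u_m,y$ is an initial segment together with at most one variable. For a team $T$, put
\[
\Phi(T)=\sum_{i=1}^m c_i\err_T(u_i,v_i).
\]

\emph{Step 1: splitting a team.} Let $T$ be the disjoint union of $T_0$ and $T_1$. For all tuples $u,v$, we claim that
\begin{equation}\label{eq:super}
\err_T(u,v)\ge\err_{T_0}(u,v)+\err_{T_1}(u,v),
\end{equation}
and that the two sides differ by at least $1$ if
\begin{equation}\label{eq:strict}
T_0[u]\cap T_1[u]\neq\emptyset\qquad\text{and}\qquad T_0[v]\cap T_1[v]=\emptyset.
\end{equation}
For a value $\alpha$ of $u$, let $m_j(\alpha)=\max_\beta n_{T_j}(\alpha,\beta)$, where $\beta$ ranges over the values of $v$. Then $\max_\beta n_T(\alpha,\beta)\le m_0(\alpha)+m_1(\alpha)$, so \eqref{eq:super} follows from \eqref{eq:err}. If \eqref{eq:strict} holds, choose $\alpha\in T_0[u]\cap T_1[u]$. Both $m_0(\alpha)$ and $m_1(\alpha)$ are positive, and no value of $v$ occurs in both parts. Hence
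\[
\max_\beta n_T(\alpha,\beta)=\max\{m_0(\alpha),m_1(\alpha)\}\le m_0(\alpha)+m_1(\alpha)-1,
\]
which proves the claim.

\emph{Step 2: a single layer.} Call a nonempty team $T$ a \emph{layer} if $x$ is constant on $T$ and no two assignments of $T$ agree on $y$. We show by induction on $|T|$ that every layer satisfies
\begin{equation}\label{eq:layer}
\Phi(T)\ge|T|-1.
\end{equation}
This is clear for $|T|=1$. If $|T|\ge2$, some variable of $y$ is not constant on $T$. Let $t_j$ be the first variable in the listing that is not constant on $T$. Fix one of its values in $T$, let $T_0$ consist of the assignments with that value, and let $T_1=T\setminus T_0$. Both parts are layers. Put
\[
S=\{t\in V\mid T_0[t]\cap T_1[t]\ne\emptyset\}.
\]
Then $x\subseteq S$ and $t_j\notin S$. For each $L$ among $u_1,\dots,u_m,y$, we have
\begin{equation}\label{eq:joint}
L\subseteq S\quad\Longrightarrow\quad T_0[L]\cap T_1[L]\ne\emptyset.
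\end{equation}
To see this, write $L=\{t_1,\dots,t_l\}\cup W$ with $|W|\le1$. Since $t_j\notin S$, we have $l<j$, so $t_1,\dots,t_l$ are constant on $T$. Since $W\subseteq S$ and $|W|\le1$, some assignment of $T_0$ agrees on $W$ with some assignment of $T_1$. These two agree on $L$.

As $T_0[y]\cap T_1[y]=\emptyset$, implication \eqref{eq:joint} shows that $y\not\subseteq S$. Thus $S$ is a cut. If $i\in\delta(S)$, then \eqref{eq:strict} holds for $(u_i,v_i)$: the first condition follows from \eqref{eq:joint}, and the second holds because $v_i$ has a variable outside $S$. By Step~1, the induction hypothesis and the definition of a cover,
\[
\Phi(T)\ge\Phi(T_0)+\Phi(T_1)+\sum_{i\in\delta(S)}c_i\ge(|T_0|-1)+(|T_1|-1)+1=|T|-1.
\]

\emph{Step 3: an arbitrary team.} For each pair $(\alpha,\beta)$, number the assignments $s\in X$ with $s(x)=\alpha$ and $s(y)=\beta$ from $1$ to $n_X(\alpha,\beta)$. For $1\le l\le\max_\beta n_X(\alpha,\beta)$, let $T_{\alpha,l}$ consist of the assignments with $x$-value $\alpha$ and number $l$. These sets are layers, and they partition $X$. By \eqref{eq:super}, \eqref{eq:layer} and \eqref{eq:err},
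\[
\Phi(X)\ge\sum_{\alpha,l}\Phi(T_{\alpha,l})\ge\sum_{\alpha,l}\bigl(|T_{\alpha,l}|-1\bigr)=|X|-\sum_\alpha\max_\beta n_X(\alpha,\beta)=\err_X(x,y).
\]

Finally, consider an application of R in $\RL$ with $n_i$ copies of the $i$th premise. By Lemma~\ref{lem:cover}, the numbers $n_i/k$ form a cover. A team $X$ that satisfies the premises therefore has $\err_X(x,y)\le|X|\sum_i n_ip_i/k$. Since also $\err_X(x,y)\le|X|$, it satisfies the conclusion.
\end{proof}

\thmComplete*
\begin{proof}
The first condition implies the second by Lemma~\ref{lem:counter}, which is proved next. The second implies the third by Lemma~\ref{lem:cover}, and the third implies the first by Theorem~\ref{thm:sound}.
\end{proof}

\lemCounter*
\begin{proof}
There are weights $w_S\ge0$ on the cuts such that
\[
\sum_S w_S>p\qquad\text{and}\qquad\sum_{S\,:\,i\in\delta(S)}w_S\le p_i\quad\text{for all }i.
\]
If $\lambda<\infty$, duality gives such weights with total $\lambda$. If $\lambda=\infty$, then $(1,\dots,1)$ is not a cover, so some cut $S$ has $\delta(S)=\emptyset$. We give this cut weight $1$ and all others weight $0$. In either case, by decreasing the weights we may assume that they are rational and that their total $w$ satisfies $p<w<1$.

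Let $N$ be any common denominator of the weights. We form a team $X=\{s_1,\dots,s_N\}$ in which $Nw_S$ assignments have \emph{type} $S$ for each cut $S$, and the other $N(1-w)\ge1$ assignments have type $V$. If $s_j$ has type $S$, put
\[
s_j(t)=\begin{cases}0&\text{if }t\in S,\\ j&\text{if }t\in D\setminus S.\end{cases}
\]
The assignments are distinct, as they differ outside $V$. Two of them agree on a tuple exactly when both their types contain it.

To verify the $i$th premise, remove the assignments whose type $S$ has $i\in\delta(S)$. There are at most $p_iN$ of these. If two remaining assignments agree on $u_i$, then both types contain $u_i$, hence also $v_i$, and the assignments agree on $v_i$. Thus $X\models\Sigma$.

The tuple $x$ is constant on $X$. The assignments of type $V$ share a value of $y$, and every other assignment has a value of its own. Therefore $\err_X(x,y)=Nw>pN$. Moreover $|X[y]|=Nw+1$, which grows without bound with $N$.
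\end{proof}

\corUnary*
\begin{proof}
Form a directed graph whose vertices are the variables of $V$ and the empty tuple $\varepsilon$, with an arc of length $p_i$ from $u_i$ to $v_i$ for each premise. Let $d(t)\in[0,\infty]$ be the distance from $\{\varepsilon,x\}$ to $t$. For $0\le\theta<d(y)$, the set $S_\theta=\{t\in V\mid d(t)\le\theta\}$ is a cut. We have $i\in\delta(S_\theta)$ exactly when $d(u_i)\le\theta<d(v_i)$, which confines $\theta$ to an interval of length at most $p_i$. Hence every cover $c$ satisfies
\[
d(y)\le\int_0^{d(y)}\sum_{i\in\delta(S_\theta)}c_i\,\mathrm{d}\theta\le\sum_i c_ip_i.
\]
So $d(y)\le\lambda$, and Lemma~\ref{lem:counter} gives $p\ge\min\{1,d(y)\}$. If $p=1$, use A2. If $x=y$, use A1 and A7. Otherwise, apply A6 along a shortest path to $y$, then A3 if the path starts at $\varepsilon$ and $x$ is nonempty, and finally A7.
\end{proof}

\propUnbounded*
\begin{proof}
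We use the closure method of \cite{CFP}. Choose $m\ge3$ so that all rules have at most $m-1$ premises. Let $y=y_1\dots y_m$, let $y^i$ be $y$ with $y_i$ omitted, and let $\sigma_i$ be the atom $\dep_{1/4}(y^i)$. For $I\subseteq\{1,\dots,m\}$ with $|I|\ge2$, put $\Sigma_I=\{\sigma_i\mid i\in I\}$.

Consider an atom $\tau$ of the form $\dep_q(u,v)$, and let $U=v\setminus u$. If $q=1$ or $U=\emptyset$, then $\tau$ holds in all teams. Assume otherwise. By Theorem~\ref{thm:complete}, $\Sigma_I\models\tau$ if and only if $q\ge\lambda$. If some $t\in U$ is not in $y$, then $V\setminus\{t\}$ is a cut with empty $\delta$, and $\lambda=\infty$. So let $U\subseteq y$. Every cut omits some $y_j\in U$, and then its $\delta$ contains $I\setminus\{j\}$, with equality for the cut $V\setminus\{y_j\}$. The covers are therefore defined by
\[
\sum_{i\in I\setminus\{j\}}c_i\ge1\qquad\text{for all }y_j\in U.
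\]
If $U\ne y$, then $\lambda\ge1/4$. In this case, if $\Sigma_I\models\tau$, then $\tau$ follows from any single $\sigma_j$ with $y_j\notin U$. If $U=y$, summing the constraints over $j\in I$ gives $\sum_ic_i\ge|I|/(|I|-1)$. The cover $c_i=1/(|I|-1)$ attains this bound, so $\lambda=|I|/(4(|I|-1))$.

Let $\Gamma$ be the set of atoms entailed by some $\Sigma_I$ with $|I|=m-1$. By the above, each atom of $\Gamma$ follows from a single $\sigma_j$ or from every such $\Sigma_I$. Any $m-1$ atoms of $\Gamma$ thus follow from one common $\Sigma_I$ with $|I|=m-1$, and so $\Gamma$ is closed under the rules. It contains $\sigma_1,\dots,\sigma_m$. These entail $\dep_q(y)$ for $q=m/(4(m-1))$, but this atom is not in $\Gamma$, because $m/(m-1)<(m-1)/(m-2)$.
\end{proof}

\thmPtime*
\begin{proof}
By Theorem~\ref{thm:complete}, it suffices to compute $\lambda$. Using Proposition~\ref{prop:patterns}, find a listing $t_1,t_2,\dots$ of $V$ as in the proof of Theorem~\ref{thm:sound}. Put $P_j=x\cup\{t_1,\dots,t_{j-1}\}$. For each pair $(j,t)$ with $t\in y$ and $t_j,t\notin P_j$, let $\mathcal S_{j,t}$ consist of the sets $S$ with $P_j\subseteq S\subseteq V\setminus\{t_j,t\}$. All these sets are cuts. Every cut belongs to some $\mathcal S_{j,t}$: let $t_j$ be the first variable it omits, and let $t$ be any variable of $y$ that it omits.

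Fix such a pair. If $t_j\in u_i$, then $i\notin\delta(S)$ for all $S\in\mathcal S_{j,t}$. If $t_j\notin u_i$, then $u_i\setminus P_j$ has at most one element. We build a network on $V$ in which $P_j$ is contracted to a source (a new vertex if $P_j$ is empty) and $\{t_j,t\}$ is contracted to a sink. For each $i$ with $t_j\notin u_i$, add a vertex $\nu_i$ with the following arcs:
\begin{itemize}
\item an arc of capacity $c_i$ into $\nu_i$ from the element of $u_i\setminus P_j$, or from the source if there is no such element;
\item an arc of infinite capacity from $\nu_i$ to each variable of $v_i$.
\end{itemize}
Suppose that the variables on the source side form the set $S\in\mathcal S_{j,t}$. The cheapest placement of $\nu_i$ costs $c_i$ if $i\in\delta(S)$, and $0$ otherwise. By the max-flow min-cut theorem, the network has a flow of value $1$ if and only if $\sum_{i\in\delta(S)}c_i\ge1$ for all $S\in\mathcal S_{j,t}$.

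Thus $c\ge0$ is a cover if and only if each of at most $|V|^2$ networks has a flow of value $1$. With separate flow variables for each network, minimising $\sum_ic_ip_i$ becomes a rational linear program of polynomial size. Its optimum is $\lambda$, and it is infeasible exactly when $\lambda=\infty$.
\end{proof}

For the lower bound we need some terminology. Let $X$ be a nonempty team, and put $\mu(A)=|A|/|X|$ for $A\subseteq X$. A \emph{$t$-class} is a maximal subset of $X$ on which the variable $t$ is constant. Thus $X\models\dep_q(t)$ if and only if some $t$-class has measure at least $1-q$. A subset is \emph{$y$-constant} if $y$ is constant on it.

\begin{lem}\label{lem:frame}
Suppose that $\LL$ is not a prefix family. Then there are $n\in\{3,4\}$ and an $\LL$-instance with rational approximations, premises $\Delta$, conclusion $\dep_p(y)$ and distinguished variables $y,r,b_1,b_2$, such that the following hold.
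\begin{itemize}
\item[(F1)] There is a counterexample $X_0$ with $n$ assignments, no two of which agree on $y$. For $i=1,2$, it satisfies $\dep_0(b_i,r)$, $\dep_{1/n}(r,b_i)$ and $\dep_{1/n}(b_i,y)$.
\item[(F2)] In every counterexample, $y$ determines all variables of $\Delta$, and there are exactly $n$ $y$-classes, each of measure $1/n$. Moreover, there are assignments $s_0,s_1,s_2$ in distinct $y$-classes such that $r$ is constant on them and
\[
s_0(b_1)=s_1(b_1)\ne s_2(b_1),\qquad s_0(b_2)=s_2(b_2)\ne s_1(b_2).
\]
\end{itemize}
\end{lem}

\begin{proof}
We first treat the two families that consist of just a triangle or just two disjoint pairs. In both cases, (F1) is checked directly in Table~\ref{tab:frames}.

\emph{The triangle.} Let $n=3$ and $p=1/2$. The set $\Delta$ consists of
\[
\dep_{1/3}(b_i)\quad(0\le i\le2),\qquad\dep_0(b_ib_j,y)\quad(0\le i<j\le2),\qquad\dep_0(r),\qquad\dep_0(y,b_0b_1b_2).
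\]
Let $X$ be a counterexample. Every $y$-constant set has measure less than $1/2$. Choose a $b_i$-class $B_i$ with $\mu(B_i)\ge2/3$ for each $i$. The three pairwise intersections of these classes are $y$-constant. If $B_0\cap B_1\cap B_2\ne\emptyset$, then the union $A$ of these intersections is $y$-constant as well. But
\[
2\le\mu(B_0)+\mu(B_1)+\mu(B_2)\le1+2\mu(A)
\]
gives $\mu(A)\ge1/2$, a contradiction.

So the sets $X\setminus B_i$ cover $X$. Each has measure at most $1/3$, so they partition $X$ into three parts of measure $1/3$. The part $X\setminus B_i$ is the intersection of the other two chosen classes, and hence is $y$-constant. No two parts can share a value of $y$, so they are the $y$-classes. For (F2), choose $s_0\notin B_0$, $s_1\notin B_2$ and $s_2\notin B_1$.

\emph{Two disjoint pairs.} Let $n=4$ and $p=5/7$. We use the variables of the right-hand team in Table~\ref{tab:frames}. The set $\Delta$ consists of $\dep_0(y,t)$ for each of these variables $t$, and of the following atoms, where $i=1,2$:
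\begin{gather}
\dep_0(h_1h_2,y),\qquad\dep_0(rd,y),\label{eq:gates}\\
\dep_{1/2}(b_i),\qquad\dep_{1/2}(b_i'),\qquad\dep_{1/2}(d),\qquad\dep_{1/4}(e_i),\qquad\dep_{1/4}(r),\label{eq:large}\\
\dep_0(b_i,h_i\,r\,e_{3-i}),\qquad\dep_0(b_i',h_ie_i),\qquad\dep_0(d,e_1e_2),\label{eq:exact}\\
\dep_{1/2}(e_i,y),\qquad\dep_{1/2}(r,y).\label{eq:small}
\end{gather}
Let $X$ be a counterexample. Every $y$-constant set has measure less than $2/7$. By \eqref{eq:large}, we can choose classes $B_i,B_i',C$ of $b_i,b_i',d$ with measure at least $1/2$, and classes $E_i,G$ of $e_i,r$ with measure at least $3/4$. Each class of the first kind meets each class of the second kind. Hence \eqref{eq:exact} gives
\begin{equation}\label{eq:incl}
B_1\cup B_2\subseteq G,\qquad B_i'\cup B_{3-i}\cup C\subseteq E_i.
\end{equation}
By \eqref{eq:small}, each of $E_1,E_2,G$ becomes $y$-constant after a set of measure at most $1/2$ is removed. Therefore
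\begin{equation}\label{eq:upper}
\mu(E_1),\ \mu(E_2),\ \mu(G)<\tfrac12+\tfrac27=\tfrac{11}{14}.
\end{equation}

The variable $h_i$ is constant on $B_i$ and on $B_i'$. By \eqref{eq:gates}, the four sets
\[
K_0=B_1\cap B_2,\qquad K_1=B_1\cap B_2',\qquad K_2=B_1'\cap B_2,\qquad K_3=B_1'\cap B_2'
\]
are $y$-constant. In particular $\mu(B_i'\cup B_{3-i})>1-\frac27=\frac{10}{14}$. By \eqref{eq:incl} and \eqref{eq:upper},
\[
\mu\bigl(E_i\setminus(B_i'\cup B_{3-i})\bigr)<\tfrac1{14}.
\]
The set $C\cap G$ is also $y$-constant by \eqref{eq:gates}, so $\mu(C\setminus G)>\frac12-\frac27=\frac3{14}$. By \eqref{eq:incl}, the set $C\setminus G$ lies in $E_i$ and is disjoint from $B_1\cup B_2$. Its part outside $B_i'$ therefore has measure less than $1/14$, and we obtain $\mu(B_i'\setminus B_i)>2/14$. Putting $H_i=B_i\cup B_i'$, we conclude that
\[
\mu(H_i)>\tfrac9{14}\qquad(i=1,2).
\]

We claim that $B_i\cap B_i'=\emptyset$ for both $i$. If $B_i$ meets $B_i'$, then $h_i$ is constant on $H_i$. If this happens for both $i$, then $H_1\cap H_2$ is $y$-constant and has measure greater than $\frac{18}{14}-1=\frac27$, which is impossible. Suppose that it happens for just one $i$. Then $B_{3-i}$ and $B_{3-i}'$ are disjoint and hence partition $X$. They divide $H_i$ into two $y$-constant sets, so $\mu(H_i)<8/14$, which is again impossible.

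Thus $B_i$ and $B_i'$ are complementary sets of measure $1/2$, and $K_0,\dots,K_3$ partition $X$. Three $y$-constant sets cannot cover $X$, so these four sets are exactly the $y$-classes. By \eqref{eq:incl}, we have $G\supseteq X\setminus K_3$ and $E_i\supseteq X\setminus K_i$. The sets $G$ and $E_i$ are unions of $y$-classes, and they differ from $X$ by \eqref{eq:upper}. So these inclusions are equalities, and $K_1,K_2,K_3$ have measure at most $1/4$. Since $K_1\cup K_3=B_2'$ and $K_2\cup K_3=B_1'$ have measure $1/2$, all four classes have measure $1/4$. For (F2), choose $s_j\in K_j$ for $j=0,1,2$.

\emph{The general case.} By Proposition~\ref{prop:patterns}, $\LL$ contains a triangle or two disjoint pairs on some set $Q$. Take the corresponding set $\Delta$ above. Rename its variables so that its binary left-hand sides are these pairs and all its other variables lie outside $\bigcup\LL$. Replace each binary left-hand side by a set $L\in\LL$ that meets $Q$ in that pair, and add $\dep_0(t)$ for all $t\in L\setminus Q$. The new premises entail the old ones, and the added variables are constant, so (F2) is preserved. Giving the added variables constant values in $X_0$ preserves (F1).
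\end{proof}

\thmHard*
\begin{proof}
Take the instance from Lemma~\ref{lem:frame}. If $p<\min\{1,\lambda\}$, then Lemma~\ref{lem:counter} gives a counterexample with more than $n$ values of $y$, contrary to (F2). So $\Delta\vdash_{\RL}\dep_p(y)$ by Lemma~\ref{lem:cover}. By (F1) we have $\Delta\not\models\dep_p(y)$, and $\RL$ is unsound.

For hardness, let $\phi$ be a formula in conjunctive normal form with three literals per clause. We introduce new variables $a_P$ and $a_{\neg P}$ for each propositional variable $P$, and $f_\gamma$ and $g_\gamma$ for each clause $\gamma$. For variables $t,t',w$, let $\mathrm{Or}(t,t',w)$ stand for the two atoms
\[
\dep_{1/n}(t,b_1w),\qquad\dep_{1/n}(t',b_2w).
\]
The set $\Sigma_\phi$ consists of $\Delta$ and the following left-unary atoms:
\begin{itemize}
\item[(i)] $\dep_0(y,t)$ for each new variable $t$;
\item[(ii)] $\dep_0(b_1,a_P)$, $\dep_0(b_2,a_{\neg P})$ and $\dep_{1/n}(r,a_Pa_{\neg P})$ for each $P$;
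\item[(iii)] $\mathrm{Or}(a_{\ell_1},a_{\ell_2},f_\gamma)$, $\mathrm{Or}(f_\gamma,a_{\ell_3},g_\gamma)$ and $\dep_{1/n}(g_\gamma,y)$ for each clause $\gamma=\ell_1\lor\ell_2\lor\ell_3$.
\end{itemize}
With the conclusion $\dep_p(y)$, this is an $\LL$-instance computable in polynomial time. We show that it has a counterexample if and only if $\phi$ is satisfiable.

Suppose that $X$ is a counterexample, and let $Z=\{s_0,s_1,s_2\}$ be as in (F2). All variables of $\Sigma_\phi$ are constant on each $y$-class. For tuples $u,v$ of these variables, we have:
\begin{equation}\label{eq:three}
\text{if $X\models\dep_{1/n}(u,v)$ and $u$ is constant on $Z$, then $v$ is not injective on $Z$.}
\end{equation}
Otherwise a subteam satisfying $\dep(u,v)$ could meet at most one of the $y$-classes of $s_0,s_1,s_2$, and a set of measure at least $2/n$ would have to be removed.

Call a variable \emph{active} if it is not constant on $Z$. By (ii), an active $a_P$ divides $Z$ as $b_1$ does, and an active $a_{\neg P}$ divides it as $b_2$ does. If both were active, then $a_Pa_{\neg P}$ would be injective on $Z$. Since $r$ is constant on $Z$, this contradicts (ii) and \eqref{eq:three}. Hence some truth assignment makes every literal $\ell$ with active $a_\ell$ true.

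Suppose that $X$ satisfies $\mathrm{Or}(t,t',w)$ and that $t,t'$ are inactive. By \eqref{eq:three}, neither $b_1w$ nor $b_2w$ is injective on $Z$. The first fact gives $s_0(w)=s_1(w)$, and the second gives $s_0(w)=s_2(w)$. So $w$ is inactive. On the other hand, each $g_\gamma$ is active by \eqref{eq:three}, because $y$ is injective on $Z$. It follows from (iii) that every clause has a literal $\ell$ with active $a_\ell$. Thus $\phi$ is satisfiable.

Conversely, fix a truth assignment that satisfies $\phi$. In the team $X_0$ from (F1), we make each new variable a copy of $r$, $b_1$ or $b_2$. The assignments remain distinct and (i) holds, because $y$ is injective on $X_0$. By (F1), an atom $\dep_{1/n}(t,v)$ then holds in each of the following cases:
\begin{itemize}
\item[(a)] $t$ is a copy of $b_1$ or $b_2$;
\item[(b)] $t$ is a copy of $r$, $b_1$ or $b_2$, and for some $i$, all variables of $v$ are copies of $r$ or $b_i$.
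\end{itemize}
Here each variable counts as a copy of itself.

If $P$ is true, let $a_P$ copy $b_1$ and let $a_{\neg P}$ copy $r$. If $P$ is false, let $a_P$ copy $r$ and let $a_{\neg P}$ copy $b_2$. Then (ii) holds by $\dep_0(b_i,r)$ and (b).

For each $\mathrm{Or}(t,t',w)$ in (iii), we define $w$ after $t$ and $t'$. If $t$ copies some $b_i$, let $w$ copy $b_2$; the two atoms hold by (a) and (b), respectively. If $t$ copies $r$ and $t'$ copies some $b_i$, let $w$ copy $b_1$; they hold by (b) and (a). If both copy $r$, let $w$ copy $r$; both atoms hold by (b). Since every clause has a true literal, every $g_\gamma$ copies $b_1$ or $b_2$, and $\dep_{1/n}(g_\gamma,y)$ holds by (a). The resulting team satisfies $\Sigma_\phi$ but not $\dep_p(y)$.
\end{proof}

\corThreshold*
\begin{proof}
If the single additional premise has left-hand side $u$, apply Theorem~\ref{thm:ptime} with $\LL=\{u\}$.

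For the second claim, use the reduction above with $\LL=\{h_1h_2,rd\}$. Its approximations belong to $\{0,\frac14,\frac12,\frac57\}$, and the only premises that are not left-unary are the two in \eqref{eq:gates}. Replace each premise $\dep_q(u,v)$ with $|v|\ge2$ by $\dep_q(u,z)$ and the atoms $\dep_0(z,t)$ for $t\in v$, where $z$ is a fresh variable. The new premises entail the old ones, so a counterexample still yields a satisfying assignment. Conversely, the counterexample built from a satisfying assignment satisfies the new premises once each $z$ is made to encode the value of its tuple $v$.
\end{proof}

\end{document}
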